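# Faster Rates for Convolutional Neural Network Emulators in Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based samplers for Bayesian inverse problems can be run on a convolutional neural network (CNN) that emulates the forward map. For maps on $[-1,1]^d$ whose Fourier transform has a finite second moment, Lan, Li and Shahbaba bounded the $H^1$ error of the emulated potential by $\sqrt{\log K}\,K^{-1/2-1/(2d)}$, where $K$ is the depth. Under the same assumption, and with one channel, we obtain $K^{-1-3/d-\gamma_d}$ in the stronger $W^{1,\infty}$ norm, with $\gamma_d\asymp(d\log d)^{-1/2}$. The network uses congruences between roots of unity to sum polynomially more Fourier terms than it has neurons. For the subclass with tied biases, which has $O(K)$ parameters, we obtain $K^{-1-2/d}$. This order is exact for bounded parameters and optimal up to a logarithm for arbitrary ones. For untied biases, a gap remains between our upper and lower bounds.

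## 1. Introduction

Uncertainty quantification for inverse problems requires many evaluations of an expensive forward map. The calibrate-emulate-sample approach [4] replaces this map by a cheap surrogate. Lan, Li and Shahbaba [8] take the surrogate to be a CNN and differentiate it to drive Langevin and Hamiltonian samplers. Their Theorem 3.1 states that a ReLU CNN of depth $K$ can emulate the potential $\Phi$ with error
$$\|\Phi-\Phi^e\|_{H^1(\Omega)}\lesssim v\,\sqrt{\log K}\;K^{-\frac12-\frac1{2d}},\tag{1.1}$$
where $v$ is the second Fourier moment of the forward map. The proof embeds a shallow network with $O(K)$ neurons [7, 11] into the CNN of Zhou [21].

Shallow approximation is now well understood. Siegel [14] proved the rates $n^{-1/2-1/(2d)}$ in $W^{1,\infty}$ and $n^{-1/2-3/(2d)}$ in $L^\infty$ with $n$ neurons, on a class containing the present one. Such bounds pass to CNNs through Zhou's embedding; see Yang and Zhou [19]. This removes the logarithm from (1.1) but leaves its exponent unchanged.

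Other architectures have been studied on the same class. Sums of $n$ cosines attain $n^{-1/2-1/d}$ in $H^1$ [15]. Ma and Yang [10] recently obtained $S^{-1/2-2/d}$ in $L^\infty$, up to logarithms, for deep ReLU networks with $S$ nonzero weights. They ask whether very deep networks converge faster, as they do on classical smoothness classes [13, 20].

A CNN of depth $K$ has about $K^2$ neurons, and in the construction behind (1.1) all but the last layer act linearly. We use the network instead as an array of $K$ processors, each running for $K$ steps. The contributions are as follows:

1. we raise the exponent in (1.1) to $1+3/d+\gamma_d$, beyond the $1+2/d$ that the cosine rate would give with one cosine per neuron;
2. we find the exact order $K^{-1-2/d}$ for Zhou's tied-bias network with bounded parameters;
3. we prove lower bounds for the potential itself, for both kinds of bias.

Section 2 fixes the setting. Section 3 states the theorems and explains the ideas and their origins. Section 4 compares the rates, and Section 5 concludes. The proofs are in the appendices.

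## 2. Background: Inverse Problems and CNN Emulators

Fix integers $d,s\ge2$ and $m\ge1$. Let $Q=[-1,1]^d$ and $\Omega\subset Q$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d,m,s$. Gradients are understood almost everywhere.

### 2.1. Model – Forward Map and Potential

Given data $y\in\mathbb R^m$, a noise covariance $\Gamma$ and a forward map $\mathcal G:\mathbb R^d\to\mathbb R^m$, the potential is
$$\Phi(u)=\tfrac12\langle y-\mathcal G(u),\Gamma^{-1}(y-\mathcal G(u))\rangle .$$
We assume
$$\mathcal G_l(u)=\int e^{\mathrm i\omega\cdot u}\widehat{\mathcal G}_l(\omega)\,d\omega,\qquad \widehat{\mathcal G}_l\in L^1,\qquad v:=\max_{l\le m}\int\|\omega\|_1^2\,|\widehat{\mathcal G}_l(\omega)|\,d\omega<\infty .\tag{2.1}$$
The hypotheses of [8, Theorem 3.1] imply (2.1).

Replacing $\mathcal G$ by an emulator $\mathcal G^e$ gives $\Phi^e$, and
$$\Phi-\Phi^e=\tfrac12\langle\mathcal G^e-\mathcal G,\Gamma^{-1}(2y-\mathcal G-\mathcal G^e)\rangle .$$
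Put $L_\Phi=\|\Gamma^{-1}\|\,(\|y-\mathcal G\|_{W^{1,\infty}(Q)}+v)$. Whenever $\|\mathcal G-\mathcal G^e\|_{W^{1,\infty}(Q)}\le Cv$, the product rule gives
$$\|\Phi-\Phi^e\|_{W^{r,\infty}(Q)}\le CL_\Phi\|\mathcal G-\mathcal G^e\|_{W^{r,\infty}(Q)},\qquad r=0,1.\tag{2.2}$$

### 2.2. Emulation – One-Channel CNN

We use the zero-padded convolutions of [21], on which the proof of (1.1) rests. Let $\sigma(t)=\max(t,0)$ and $d_k=d+ks$. A CNN of depth $K$ is
$$h_0=u,\qquad h_k=\sigma(w_k*h_{k-1}+b_k)\in\mathbb R^{d_k},\qquad \mathcal G^e(u)=Vh_K,$$
where each filter $w_k$ is supported in $\{0,\dots,s\}$ and $V\in\mathbb R^{m\times d_K}$.

Let $\mathcal F_K$ be the class of all such maps. Its bias vectors are *free*, as in the layers defined in [8], and it has $O(K^2)$ parameters. Let $\mathcal T_K\subset\mathcal F_K$ be Zhou's class with *tied* biases: for $k<K$, the entries $s+1,\dots,d_k-s$ of $b_k$ are equal. It has $O(K)$ parameters.

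## 3. Error Bounds for CNN Emulators

### 3.1. Free Biases – More Terms than Neurons

**Theorem 3.1.** *Assume (2.1) and let $\gamma_d=2^{-15}(d\log_2d)^{-1/2}$. For every $K\ge1$ there is $\mathcal G^e\in\mathcal F_K$ such that*
$$\|\mathcal G-\mathcal G^e\|_{W^{r,\infty}(Q)}\le Cv\,K^{-1-\frac{3(2-r)}d-\gamma_d},\qquad r=0,1 .$$
*In particular,*
$$\|\Phi-\Phi^e\|_{H^1(\Omega)}+\|\Phi-\Phi^e\|_{W^{1,\infty}(\Omega)}\le CL_\Phi\,v\,K^{-1-\frac3d-\gamma_d}.$$
*All filter and bias entries lie in $[-2,2]$, and the entries of $V$ are bounded by $C(v+\|\mathcal G\|_{W^{1,\infty}(Q)})$.*

*Proof.* See Appendix C. ∎

The emulator is a finite element function whose coefficients, on each dyadic grid, are discrete Fourier sums. The coarse grids, with nearly $K^3$ nodes, are stored in the digits of the biases. On the finer grids we round each phase to a root of unity of fixed order $2^p$. A group of $K^{\epsilon}$ terms then has a sum that is determined by its residue modulo a small power of two. That residue is a linear combination of fewer than $K$ features shared by all groups, so nearly $K^2$ groups can be evaluated. A random frequency shift turns the rounding bias into a known factor, which we divide out.

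Several ingredients are borrowed. Bit extraction comes from [1]. Its use in approximation, and the splitting of a simplicial interpolant into subgrids, come from Yarotsky [20]. Rounding the phases is in the spirit of Coppersmith's approximate Fourier transform [5]. Recovering group sums from low-degree polynomials modulo $2^\ell$ is the idea of Chan and Williams [3], which builds on modulus amplification [2].

### 3.2. Tied Biases – Linearly Many Parameters

**Theorem 3.2.** *Assume (2.1). For every $K\ge1$ there is $\mathcal G^e\in\mathcal T_K$, with parameters bounded as in Theorem 3.1, such that for $r=0,1$*
$$\|\mathcal G-\mathcal G^e\|_{W^{r,\infty}(Q)}\le Cv\,K^{-1-\frac{2(2-r)}d},\qquad \|\Phi-\Phi^e\|_{W^{r,\infty}(Q)}\le CL_\Phi\,v\,K^{-1-\frac{2(2-r)}d}.$$

*Proof.* See Appendix D. ∎

Two choices avoid logarithmic losses. We select terms by discrepancy theory [12, 17] instead of sampling them. We also replace sines and cosines by the triangle waves of [6], for which we give an exact piecewise linear addition formula. The average cost of a term is then constant.

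### 3.3. Optimality – Lower Bounds for the Potential

Fix $y$ and $\Gamma$. Let $\mathcal B$ consist of the maps satisfying (2.1) with $v\le1$ and $\|\mathcal G-y\|_{W^{1,\infty}(Q)}\le1$.

**Theorem 3.3.** *Let $(\mathcal H_K,a)$ be $(\mathcal T_K,2)$ or $(\mathcal F_K,3)$. For $K\ge2$ and $r=0,1$,*
$$\sup_{\mathcal G\in\mathcal B}\ \inf_{\mathcal G^e\in\mathcal H_K}\|\Phi-\Phi^e\|_{W^{r,1}(Q)}\ge c\,(K^a\log K)^{-\frac12-\frac{2-r}d},$$
*where $c=c(d,m,s,y,\Gamma)>0$. If all network parameters are confined to $[-\Lambda,\Lambda]$, the factor $\log K$ can be omitted, and $c$ then depends also on $\Lambda$.*

*Proof.* See Appendix E. ∎

**Remark 1.** For every sufficiently large fixed $\Lambda$, Theorems 3.2 and 3.3 match. The worst-case error of the potential over $\mathcal B$, for tied networks, has exact order $K^{-1-2/d}$ in $W^{1,p}(Q)$ and $K^{-1-4/d}$ in $L^p(Q)$, for all $1\le p\le\infty$.

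**Remark 2.** If the prior is supported in $Q$, the exact and emulated posteriors satisfy $|\log(d\mu^e/d\mu)|\le2\|\Phi-\Phi^e\|_{L^\infty(Q)}$. The upper bounds with $r=0$ therefore also control their Hellinger distance.

## 4. Illustration

The table lists the exponent $\alpha$ in the error $K^{-\alpha}$, ignoring logarithms.

| Result | Values | Values and gradients |
|---|---|---|
| Lan, Li and Shahbaba [8], with [21] | $\frac12+\frac1d$ | $\frac12+\frac1{2d}$ |
| Siegel [14], with [19, 21] | $\frac12+\frac3{2d}$ | $\frac12+\frac1{2d}$ |
| Tied biases (optimal) | $1+\frac4d$ | $1+\frac2d$ |
| Free biases (attained) | $1+\frac6d+\gamma_d$ | $1+\frac3d+\gamma_d$ |
| Free biases (cannot be exceeded) | $\frac32+\frac6d$ | $\frac32+\frac3d$ |

Thus untying the biases improves the optimal rate by a power of $K$ in every dimension. The numerical constant in $\gamma_d$ is small and has not been optimized. Its order shows that the optimal exponent for free biases is not $1+O(1/d)$.

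## 5. Conclusion

We have more than doubled the exponent in (1.1), strengthened the norm, and determined the rate for tied biases. The optimal exponent for free biases remains open.

The results concern expressive power as $K\to\infty$ with $d$ fixed. The constant in (1.1) is called absolute in [8], although it must depend at least on $\Gamma$. Our constants grow rapidly with $d$, and we claim no gain at depths comparable to $d$. The construction also uses exact arithmetic and biases with about $K$ significant digits, so it does not show that training finds such emulators.

## Appendix A. Programs Inside a CNN

Write $x=(u+2\cdot\mathbf 1)/4\in[\frac14,\frac34]^d$. A *program* is a list of instructions, without branching, that acts on $O(1)$ real registers. An instruction overwrites one register by the sum or difference of two registers, by half a register, or by $\sigma$ of a register. A *program with constants* may also overwrite a register by any prescribed number in $[0,1]$.

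Read-only registers hold $1$ and $x$, the other registers start at $0$, and $m$ designated registers hold the output. Maxima and minima cost $O(1)$ instructions. Multiplication by $2^{\pm\ell}$, or by a prescribed $\ell$-bit integer, costs $O(\ell)$.

**Lemma A.1.** *Let $Y_1(x),\dots,Y_T(x)$ be the outputs of programs with constants, each of length at most $T$. For every $K\ge CT$ there is a CNN of depth $K$, with filter and bias entries in $[-2,2]$, whose last layer contains $1$, $x$ and vectors $S^\pm$ with $S^+-S^-=\sum_iY_i(x)$ on $Q$. If the programs use no constants, the biases are tied.*

*Proof.* **Step 1: long filters.** By [21, Theorem C], a sequence $W$ supported in $\{0,\dots,M\}$, $M\ge1$, factors as $w_L*\dots*w_1$, with $L<M/(s-1)+1$ and each $w_l$ supported in $\{0,\dots,s\}$.

Let $h$ be a layer. Put $B_0=0$, and let $B_l$ be the supremum over $Q$ of $\|w_l*\dots*w_1*h\|_\infty$. For $l<L$, the biases $B_l\mathbf1-B_{l-1}w_l*\mathbf1$ produce the layers $w_l*\dots*w_1*h+B_l\mathbf1$. The final bias $b-B_{L-1}w_L*\mathbf1$ then produces $\sigma(W*h+b)$. As in [21], these biases are tied when $b=0$.

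**Step 2: arrays.** Consider cells $z_i\in[0,B]^q$, $i\in\mathbb Z$, with entries indexed by $0,\dots,q-1$. Suppose that entries $0$ and $q-1$ always equal $B$. We realize an *update*
$$z_i\leftarrow\sigma(Uz_i+U'z_{i-1})$$
by one long filter.

Let $P=4q^2$, and let $\pi,\pi'$ be the maps $a\mapsto a$ and $a\mapsto2qa$, in either order. A sequence $h$ stores the cells in layout $\pi$ if $h_{Pi+\pi(a)}=z_{i,a}$ and $h$ vanishes elsewhere. The residues $\pi'(b)-\pi(a)$ modulo $P$, for $0\le a,b<2q$, are distinct. Let $\Delta$ be the set of those with $a,b<q$. For $a,b<q$ define
$$W_{\pi'(b)-\pi(a)}=U_{ba},\qquad W_{P+\pi'(b)-\pi(a)}=U'_{ba}.$$
Let $\Lambda_0=\sum_{a,b}(|U_{ba}|+|U'_{ba}|)$. Set $W_l=-\Lambda_0$ for those $0\le l<P$ whose residue is not in $\Delta$, and set all remaining entries to zero.

At position $Pi+\pi'(b)$, the convolution $W*h$ equals $(Uz_i+U'z_{i-1})_b$. Let $p$ be any other position. Then $p-\pi(0)$ or $p-\pi(q-1)$ has residue outside $\Delta$. Indeed, if $p\equiv\pi'(b)-\pi(a)$ with $a,b<q$, then $a\ne0$, so $p-\pi(q-1)\equiv\pi'(b)-\pi(a+q-1)\notin\Delta$.

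Hence $(W*h)_p$ contains a term $-\Lambda_0B$, while its positive terms total at most $\Lambda_0B$. Thus $\sigma(W*h)$ stores the updated cells in layout $\pi'$. After translation by $P$, the filter is supported in $\{0,\dots,3P\}$ and Step 1 applies.

By storing signed quantities as positive and negative parts, any fixed composition of linear maps and $\sigma$ becomes a fixed number of updates.

**Step 3: running the programs.** Cell $0$ initially holds $x$, and the other cells hold $0$ in its place. Repeating $x_i\leftarrow\max(x_i,x_{i-1})$ for $T$ rounds gives $x$ to cells $1,\dots,T$.

List the possible instructions as maps $I_0,\dots,I_{J-1}$ of the register vector $\mathbf r$. Include an idle instruction, used for padding and in all other cells. Treat loading a constant as copying it from a buffer. Each cell stores $H=2^{T+1}$, which bounds all register values, and encodes its program $(i_0,\dots,i_{T-1})$ as
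$$\tau=H\sum_{t<T}2i_t(2J)^{-t}\in[2i_0H,(2i_0+1)H].$$
The gate $g_i=\sigma\big(H-\sigma(2iH-\tau)-\sigma(\tau-(2i+1)H)\big)$ equals $H$ for $i=i_0$ and $0$ otherwise. Therefore
$$\mathbf r\leftarrow\sum_i\max\{-g_i,\min\{g_i,I_i(\mathbf r)\}\},\qquad \tau\leftarrow2J\Big(\tau-\sum_i2ig_i\Big)$$
executes the first instruction and deletes it from $\tau$. This map of $(\mathbf r,\tau,H)$ is a composition of linear maps and $\sigma$ that does not depend on $T$. Repeat it $T$ times. If constants are used, the bias $b$ of Step 1 writes the required number into each buffer before each round.

Finally, start from $S_i^\pm=0$ and repeat $S_i^\pm\leftarrow\sigma(\pm Y_i)+S_{i-1}^\pm$ for $T$ rounds. Cell $T$ now holds the required quantities. We have used $O(T)$ updates from a fixed finite list, and $B=C4^T$ bounds all cell entries.

**Step 4: initialization.** Let $\delta_l$ be the unit filter at $l$. A first layer with filter $\delta_1/4$, and bias $1/2$ at positions $2,\dots,d+1$, produces $x$. Further layers with filter $\delta_1$ copy their input. In each of these layers, tied biases can place arbitrary nonnegative numbers in the first position and the last $s-1$ positions.

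Hence $O(T)$ layers produce any window of length $O(T)$, around cell $0$, of the initial array in layout $a\mapsto a$. This suffices, because the final contents of cell $T$ depend only on such a window.

**Step 5: scaling.** The filters so far are bounded by $C_1$ and the biases by $C_1^T$, for a constant power of two $C_1$. Multiply layer $k$ by $C_1^{-T-k}$. By homogeneity of $\sigma$, this puts all filters and biases in $[-1,1]$. Undo the scaling with $O(T)$ layers with filter $2\delta_0$, and pad to depth $K$ with filters $\delta_0$. ∎

**Lemma A.2.** *(i) There is a program $\operatorname{mult}(t,\xi)$ of length $O(\ell^2)$ that returns $n\xi$ whenever $n\in\mathbb Z$, $|n|\le2^\ell$, $|t-n|\le\frac14$ and $|\xi|\le1$. It returns $0$ for every real $t$ if $\xi=0$.*

*(ii) A fixed polynomial-time function between integer vectors of fixed lengths is computed, on $\ell$-bit arguments, by a program of length polynomial in $\ell$. The number of registers does not depend on $\ell$.*

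*Proof.* (i) Add $2^\ell$ to $t$. For $i=\ell+1,\dots,0$, set
$$\beta_i=\min\{1,2\sigma(t-2^i+\tfrac34)\},\qquad t\leftarrow t-2^i\beta_i .$$
The $\beta_i$ always lie in $[0,1]$. Under the hypothesis they are the binary digits of $n+2^\ell$. Accumulate and return $\sum_i2^i\max\{-\beta_i,\min\{\beta_i,\xi\}\}-2^\ell\xi$.

(ii) This is the usual two-stack simulation; compare [16]. Part (i) and its loop give binary digits, integer halving, and the product of an integer with a bit. Boolean operations are given by $\min$, $\max$ and $1-\cdot$. Store the two halves of the binary tape of a Turing machine as integers, and its state as bits. One machine step is a fixed number of these operations on integers with polynomially many bits. Input and output are converted digit by digit. ∎

In particular, $\operatorname{mult}(t,1)$ rounds $t$ when $t$ is within $\frac14$ of an integer.

From now on $N$ is a sufficiently large power of two. Call a function *cheap* if it has a program of length $(\log N)^C$. Prescribed integer parameters with $O(\log N)$ bits can be built into such a program.

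**Lemma A.3.** *Let $p=O(1)$. For $1\le i,\mu\le N$, let $B_{i\mu}\in\mathbb Z^{p\times p}$ and $\psi_\mu(\nu)\in\mathbb Z^p$ have entries bounded by $N^C$. If the functions $\psi_\mu$ and $F_i$ are cheap, then*
$$\nu\mapsto\sum_{i\le N}F_i\Big(\sum_{\mu\le N}B_{i\mu}\psi_\mu(\nu),\,\nu\Big)$$
*has a program with constants of length $N(\log N)^C$.*

*Proof.* Put $z_i=\sum_\mu B_{i\mu}\psi_\mu(\nu)$. Choose a power of two $H=N^{O(1)}$ such that all entries of the $z_i$ and $B_{i\mu}$ are bounded by $H/8$.

For each $\mu$, load the matrix $\sum_iH^{-i}B_{i\mu}$, whose entries lie in $[-1,1]$, and multiply it by $\psi_\mu(\nu)$ using Lemma A.2(i). The sum of these products is $w=\sum_iH^{-i}z_i$. Each entry of $Hw-z_1$ is at most $\frac14$ in absolute value, so rounding $Hw$ gives $z_1$. Add $F_1(z_1,\nu)$ to the output, replace $w$ by $Hw-z_1$, and continue. ∎

## Appendix B. Reduction to Finite Grids

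Write $\mathsf e(t)=e^{2\pi\mathrm it}$. At level $j\ge0$, put $R=2^j$ and $M=R^d$. For $c(\nu)=\sum_{k\in\mathbb Z_R^d}\hat c_k\,\mathsf e(k\cdot\nu/R)$, let $\|c\|_{\mathbb A}=\sum_k|\hat c_k|$.

The hyperplanes $t_i\in\mathbb Z$ and $t_i-t_l\in\mathbb Z$ cut out the Kuhn triangulation of $\mathbb R^d$. Its nodal basis function is
$$\phi(t)=\sigma\big(1-\max(0,t_1,\dots,t_d)+\min(0,t_1,\dots,t_d)\big).$$
Define $\Pi_jc(x)=\sum_{\nu\in\mathbb Z^d}c(\nu)\phi(Rx-\nu)$. Then
$$\|\Pi_jc\|_{W^{r,\infty}}\le C2^{rj}\|c\|_\infty,\qquad r=0,1.\tag{B.1}$$

**Lemma B.1.** *There is a constant $C_0$ such that each component of $\mathcal G$ can be written on $Q$ as*
$$\mathcal G_l(u)=\mathcal G_l(0)+D\mathcal G_l(0)\cdot u+C_0v\,f(x),\qquad f=\sum_{j\ge0}\Pi_jc_j,$$
*with $c_j:\mathbb Z_{2^j}^d\to\mathbb R$ and $\|c_j\|_{\mathbb A}\le4^{-j}$. The sum over $j\le j_0$ is the interpolant of $f$ at level $j_0$.*

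*Proof.* We may assume $v>0$. We first periodize, as in [15]. Take a real $\vartheta\in C_c^\infty((-2,2)^d)$ equal to $1$ on $Q$. Regard $\vartheta(u)(e^{\mathrm i\omega\cdot u}-1-\mathrm i\omega\cdot u)$ as a $1$-periodic function of $x$, with Fourier coefficients $a_k(\omega)$. Then
$$\sum_k(1+|k|)^2|a_k(\omega)|\le C|\omega|^2 .$$
For $|\omega|\le1$, this holds because the derivatives up to order $d+3$ are $O(|\omega|^2)$. For $|\omega|>1$, the coefficients of $\vartheta e^{\mathrm i\omega\cdot u}$ are $O((1+|\omega-\pi k/2|)^{-d-3})$, and the other two terms contribute $O(|\omega|)$. Integrating against $\widehat{\mathcal G}_l/(C_0v)$ gives a real periodic $f$ with $\sum_k(1+|k|)^2|\hat f_k|\le C/C_0$.

The dyadic triangulations are nested. So for $j\ge1$, the interpolants at levels $j$ and $j-1$ differ by $\Pi_jc_j$, where
$$c_j(\nu)=f(\nu/R)-\tfrac12f((\nu+\epsilon)/R)-\tfrac12f((\nu-\epsilon)/R)$$
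and $\epsilon\in\{0,1\}^d$ is the parity of $\nu$. Here we used that, for $\epsilon\ne0$, the points $(\nu\pm\epsilon)/R$ are the ends of a coarse edge. Put $c_0=f(0)$.

The mode $\mathsf e(k\cdot x)$ contributes $\mathsf e(k\cdot\nu/R)(1-\cos(2\pi k\cdot\epsilon/R))$ to $c_j$. The indicator of a parity class has $\mathbb A$-norm $1$, so this contribution has norm at most $C|k|^2R^{-2}$. Sum over $k$ and take $C_0$ large. The interpolants converge uniformly to $f$, and by (B.1) they converge in $W^{1,\infty}$. ∎

We next introduce the triangle waves
$$\operatorname{tc}(t)=1-4\operatorname{dist}(t,\mathbb Z),\qquad \operatorname{ts}(t)=\operatorname{tc}(t-\tfrac14),\qquad Z=(\operatorname{tc},\operatorname{ts}).$$
The point $Z(t)$ runs around the square $|a|+|b|=1$. If $Z(t)$ and $Z(t')$ lie on equal or adjacent sides, then $\|Z(t)-Z(t')\|_\infty=4\operatorname{dist}(t-t',\mathbb Z)$. On opposite sides, both quantities are at least $1$. Since $Z(t+\frac12)=-Z(t)$, it follows that
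$$\operatorname{tc}(t-t')=\sigma\big(1-\|Z(t)-Z(t')\|_\infty\big)-\sigma\big(1-\|Z(t)+Z(t')\|_\infty\big).\tag{B.2}$$
Also $Z(-t)=(\operatorname{tc}t,-\operatorname{ts}t)$ and $Z(t-\frac14)=(\operatorname{ts}t,-\operatorname{tc}t)$. Hence $O(1)$ instructions compute $Z(t+t')$ exactly from $Z(t)$ and $Z(t')$. For $t\in[0,1]$ they also compute $Z(t)$ from $t$, since $\operatorname{tc}t=|4t-2|-1$ and $\operatorname{ts}t=\operatorname{tc}|t-\frac14|$.

**Lemma B.2.** *Let $j=O(\log N)$. Suppose a program of length $T$ computes an integer $F(\nu)$, with $|F(\nu)|\le N^C$, from each $\nu\in\{0,\dots,R\}^d$. Then $\Pi_jF$ has a program of length $CT+(\log N)^C$, valid for all $x\in[\frac14,\frac34]^d$ and using no further constants.*

*Proof.* Only nodes in $\{0,\dots,R\}^d$ contribute. For each $o\in\{0,1,2,3\}^d$, compute
$$t=\frac{Rx-o}4,\qquad \nu_i=o_i+4\operatorname{mult}(t_i,1),\qquad \xi=\min\{\phi(Rx-\nu),\sigma(\operatorname{tc}t_1),\dots,\sigma(\operatorname{tc}t_d)\}.$$
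These quantities are cheap, because (B.2) gives $Z(t_i)$ from $Z(x_i/4)$ by $j$ doublings and a shift.

Suppose every $t_i$ is within $\frac14$ of an integer. Then $\nu$ is the only node congruent to $o$ modulo $4$ with $\|Rx-\nu\|_\infty\le1$. Moreover $\operatorname{tc}t_i=1-|Rx_i-\nu_i|\ge\phi(Rx-\nu)$, so $\xi=\phi(Rx-\nu)$. Otherwise $\xi=0$, and no node of this class contributes.

Run the given program on $\nu$ and apply $\operatorname{mult}(\cdot,\xi)$. If $\nu$ is not a valid input, then $\xi=0$ and the result is $0$. In every case the result is the contribution of the class $o$. Sum over $o$. ∎

**Lemma B.3.** *Let $j=O(\log N)$, let $1\le L\le N^C$ be a power of two, and let $c:\mathbb Z_R^d\to\mathbb R$ satisfy $\|c\|_{\mathbb A}\le1$. There is a real $\tilde c$ with*
$$\|\tilde c\|_{\mathbb A}\le4,\qquad \|c-\tilde c\|_\infty\le C\sqrt{\log(1+M/L)/L},$$
*such that $\Pi_j\tilde c$ is a sum of $O(1+E/N)$ programs of length $O(N)$ without constants. Here $E=\min(L,M)\log(2+L/M+M/L)$.*

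*Proof.* **Selecting the terms.** We have
$$\operatorname{tc}t=\frac8{\pi^2}\sum_{l\ge1\text{ odd}}l^{-2}\cos2\pi lt,$$
and $\operatorname{ts}$ has the same expansion in sines with alternating signs. Solve for the first term and iterate. This expands $\cos2\pi t$ and $\sin2\pi t$ in integer dilates of $\operatorname{tc}$ and $\operatorname{ts}$, with absolute coefficient sum at most $(\pi^2/8)/(2-\pi^2/8)<2$.

Hence $c/4$ lies in the convex hull of the vectors $\pm\operatorname{tc}(k\cdot\nu/R)$ and $\pm\operatorname{ts}(k\cdot\nu/R)$, $k\in\mathbb Z_R^d$. These vectors belong to $[-1,1]^M$ and have $\mathbb A$-norm at most $1$.

Any $n$ vectors in $[-1,1]^M$ have a signed sum of sup norm at most $\beta(n)=C\sqrt{n\log(1+M/n)}$. This is Spencer's theorem for $n\le M$ ([17]; [12, Theorem 3]), and it extends to $n>M$ by [9]. By [12, Theorem 2], each point in the convex hull of a subset of $[-1,1]^M$ is therefore within
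$$4\sum_{l\ge1}\frac{\beta(2^lL)}{2^lL}\le C\sqrt{\log(1+M/L)/L}$$
of an average of $L$ elements of that subset. So we can take $\tilde c=4F/L$, where
$$F(\nu)=\sum_k\big(a_k\operatorname{tc}(k\cdot\nu/R)+a_k'\operatorname{ts}(k\cdot\nu/R)\big),\qquad a_k,a_k'\in\mathbb Z,\qquad \sum_k(|a_k|+|a'_k|)\le L .$$

**Evaluating the sum.** Order the $n\le\min(L,M)$ frequencies that occur by $I(k)=\sum_ik_iR^{i-1}$, where $0\le k_i<R$. Let $k,k'$ be consecutive, with gap $g=I(k')-I(k)$. Then
$$k_i'-k_i\equiv\lfloor I(k')/R^{i-1}\rfloor-\lfloor I(k)/R^{i-1}\rfloor\pmod R,$$
and the right side lies in $[0,g]$. Since $\nu$ is an integer vector, doubling and adding with (B.2) gives $Z(k'\cdot\nu/R)$ from $Z(k\cdot\nu/R)$ and the $Z(\nu_i/R)$ in $O(\log(2+g))$ instructions. Adding the new term costs $O(\log(2+|a_{k'}|+|a'_{k'}|))$.

The gaps total at most $M$. By concavity, all these steps cost $O(n\log(2+(M+L)/n))$. This expression increases with $n$, so it is $O(E)$.

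A single step costs $O(\log N)$, and so does starting afresh at any frequency. We can therefore cut $F$ into $O(1+E/N)$ partial sums, each with a program of length $O(N)$. Each partial sum, multiplied by $R$, is an integer of size at most $RL$. Apply Lemma B.2 and multiply by $4/(RL)$. ∎

**Reduction of the upper bounds.** It suffices to approximate each $f$ in Lemma B.1 by a sum of programs. Lemma A.1 then supplies the network, with output
$$\mathcal G^e=\mathcal G(0)+D\mathcal G(0)(4x-2\cdot\mathbf1)+C_0v(S^+-S^-)$$
and the stated parameter bounds. For $K$ below any fixed constant, the affine part alone has error at most $Cv$, and it is available from the first layer of Step 4. The bounds on $\Phi$ follow from (2.2).

## Appendix C. Proof of Theorem 3.1

Let $t_d=\sqrt{d/\log_2d}\ge1$. Choose $A=2^a$ with $4t_d\le A<8t_d$, and put $q=64A$. Then $2\le a\le4\log_2d$, so
$$\frac{A-3}d\ge2\gamma_d,\qquad \frac1{8aq}\ge2\gamma_d .\tag{C.1}$$
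The following proposition is the main step.

**Proposition C.1.** *Suppose $M=2^{jd}\le N^A$. Let $\rho:\mathbb Z_R^d\to\mathbb R$ satisfy $\|\rho\|_{\mathbb A}\le2^{-1/2}$ and $\|\rho\|_\infty\le N^{-1/2}$. There is $\tilde\rho$ with*
$$\|\rho-\tilde\rho\|_\infty\le CN^{-1-2\gamma_d}\sqrt{\log N}$$
*such that $\Pi_j\tilde\rho$ is a sum of $N$ programs with constants, each of length $N(\log N)^C$.*

*Proof.* Put
$$\zeta=\mathsf e(1/q),\qquad \ell=\Big\lfloor\frac{\log_2N}{2aq}\Big\rfloor,\qquad g=2^{\ell-2}.$$
For large $N$, $g$ is an integer with $N^{1/(2aq)}/8\le g\le N$.

**Step 1: rounding the phases.** Write the coordinates of $k\in\{0,\dots,R-1\}^d$ in base $A$. This gives digits $k_\iota$, indexed by pairs $\iota=(i,l)$ of a coordinate and a digit position. Their number is
$$D=d\lceil j/a\rceil\le(A/a)\log_2N+d .$$
With $\theta_{(i,l)}=A^l\nu_i/R$, we have $k\cdot\nu/R=\sum_\iota k_\iota\theta_\iota$. Define
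$$t_\iota(z)=\lfloor qz\theta_\iota+\tfrac12\rfloor,\qquad \chi_\nu(k)=\prod_\iota\zeta^{t_\iota(k_\iota)} .$$
Regard $\chi_\nu$ as a function on $\mathbb Z_R^d$ and expand it as $\chi_\nu(k)=\sum_{\nu'}\lambda_\nu(\nu')\,\mathsf e(k\cdot\nu'/R)$. By Parseval's identity, $\sum_{\nu'}|\lambda_\nu(\nu')|^2=1$.

The digits of a uniform $k$ are independent, so
$$\lambda(\nu):=\lambda_\nu(\nu)=\prod_\iota\mathbb E\,\mathsf e\big(t_\iota(k_\iota)/q-k_\iota\theta_\iota\big).\tag{C.2}$$
Each factor has real part at least $\cos(\pi/q)\ge2^{-8/q^2}$. Since $q=64A$, we get
$$|\lambda(\nu)|^{-1}\le2^{8D/q^2}\le CN^{1/(8aq)} .\tag{C.3}$$

**Step 2: an unbiased estimator.** We have $\sum_k(|\operatorname{Re}\hat\rho_k|+|\operatorname{Im}\hat\rho_k|)\le1$. Hence there is a random pair $(\alpha,k)$, with $\alpha\in\{0,\pm1,\pm\mathrm i\}$, such that $\rho(\nu)=\mathbb E[\alpha\,\mathsf e(k\cdot\nu/R)]$ for every $\nu$.

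A *group* consists of $g$ independent copies $(\alpha_p,k^{(p)})$ and an independent uniform shift $\kappa\in\mathbb Z_R^d$. Define
$$Y(\nu)=\sum_{p\le g}\alpha_p\,\chi_\nu(k^{(p)}+\kappa),\qquad X(\nu)=g^{-1}\,\mathsf e(-\kappa\cdot\nu/R)\,Y(\nu).$$
Given $\kappa$, the summands of $Y$ are independent, have modulus at most $1$, and have mean
$$\sum_{\nu'}\lambda_\nu(\nu')\,\rho(\nu')\,\mathsf e(\kappa\cdot\nu'/R).$$
Averaging over $\kappa$ and using orthogonality gives
$$\mathbb EX(\nu)=\lambda(\nu)\rho(\nu),\qquad \mathbb E|X(\nu)|^2\le\frac1g+\sum_{\nu'}|\lambda_\nu(\nu')|^2|\rho(\nu')|^2\le\frac2g .$$
The last inequality uses $\|\rho\|_\infty^2\le1/N\le1/g$.

Take $N^2$ independent groups, and let $\bar X$ be the average of their variables $X$. Since $|X|\le1$, Bernstein's inequality applies to the real and imaginary parts. A union bound over the $M\le N^A$ nodes gives a realization with
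$$\|\bar X-\lambda\rho\|_\infty\le C\Big(\frac{\sqrt{\log N}}{N\sqrt g}+\frac{\log N}{N^2}\Big)\le CN^{-1-1/(4aq)}\sqrt{\log N}.$$
Fix this realization. By (C.3) and (C.1),
$$\|\operatorname{Re}(\bar X/\lambda)-\rho\|_\infty\le CN^{-1-2\gamma_d}\sqrt{\log N}.\tag{C.4}$$

**Step 3: a short formula for each group.** The ring $\mathbb Z[\zeta]$ has integral basis $1,\zeta,\dots,\zeta^{q/2-1}$, with $\zeta^{q/2}=-1$, and it contains $\mathrm i$. Each summand of $Y(\nu)$ is zero or a signed basis element. The coordinates of $Y(\nu)$ are therefore at most $g<2^{\ell-1}$ in absolute value, so $Y(\nu)$ is determined by its residue modulo $2^\ell$.

Since $q/2$ is a power of two,
$$(\zeta-1)^{q/2}\equiv\zeta^{q/2}+1=0\pmod 2 .$$
Every $\zeta^t-1$ is divisible by $\zeta-1$. Thus, in the expansion
$$\chi_\nu(k)=\sum_S\prod_{\iota\in S}\big(\zeta^{t_\iota(k_\iota)}-1\big)$$
over sets $S$ of digit indices, all terms with $|S|\ge q\ell/2$ vanish modulo $2^\ell$.

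Let $\mu=(S,z)$ range over the sets with $|S|<q\ell/2$ and the assignments $z$ of digits to $S$. Put
$$\psi_\mu(\nu)=\prod_{\iota\in S}\big(\zeta^{t_\iota(z_\iota)}-1\big).$$
For a given group, let $B_\mu$ be the sum of the $\alpha_p$ for which $k^{(p)}+\kappa$, reduced modulo $R$, has digits $z$ on $S$. Then
$$Y(\nu)\equiv\sum_\mu B_\mu\psi_\mu(\nu)\pmod{2^\ell}.\tag{C.5}$$
The coefficients $B_\mu$ do not depend on $\nu$, and the features $\psi_\mu$ do not depend on the group.

To count the features, let $D_0=\log_2N/(4a)\ge q\ell/2$. Their number is at most
$$\sum_{i\le D_0}\binom DiA^i\le(4A^2)^{D_0}\Big(1+\frac1{4A}\Big)^D\le e^dN^{(2a+2+\log_2e)/(4a)}\le e^dN^{0.94},$$
because $a\ge2$. This is at most $N$ for large $N$.

**Step 4: the programs.** Identify $\mathbb Z[\zeta]$ with $\mathbb Z^{q/2}$, where $q$ depends only on $d$. Multiplication by $B_\mu$ is an integer matrix with entries bounded by $g$. The coordinates of $\psi_\mu$ are bounded by $2^{|S|}\le N$, and $\psi_\mu$ is cheap by Lemma A.2(ii).

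From $\nu$, $\kappa$ and the right side of (C.5), reduction modulo $2^\ell$ recovers $Y(\nu)$. One can then compute an integer within $1$ of $N^2\operatorname{Re}(X(\nu)/\lambda(\nu))$ in time polynomial in $\log N$. Indeed, (C.2) is a product of $O(\log N)$ averages of at most $A$ roots of unity, and by (C.3) a precision of $O(\log N)$ bits suffices. This integer is therefore a cheap function of $\nu$ and the right side of (C.5).

Split the groups into $N$ batches of $N$. Lemma A.3 sums these integers over one batch. Let $\tilde\rho$ be $N^{-4}$ times the total over all batches. It differs from $\operatorname{Re}(\bar X/\lambda)$ by at most $N^{-2}$, so (C.4) gives the error bound. Applying Lemma B.2 to each batch completes the proof. ∎

**Completion of the proof of Theorem 3.1.** Choose $j_0$ and $J$ with $2^{j_0d}\le N^3<2^{(j_0+1)d}$ and $2^J=N^3$. Put
$$\varepsilon_r=N^{-1-3(2-r)/d-2\gamma_d}\sqrt{\log N}.$$
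We treat three ranges of levels in Lemma B.1.

*Levels $j\le j_0$.* Round the $O(N^3)$ nodal values of $f$ at level $j_0$ to multiples of $N^{-5}$. Arrange the resulting integers, in lexicographic order of the nodes, in $O(N)$ matrices of size $N\times N$.

Lemma A.3 reads an entry of one matrix. Take $\psi_\mu(\nu)$ to be the indicator that $\nu$ belongs to its column $\mu$. Let $F_i(z,\nu)$ equal $z$ if $\nu$ belongs to its row $i$, and $0$ otherwise. Lemma B.2 then gives the rounded interpolant. By (B.1), the rounding error in $W^{r,\infty}$ is at most $CN^{3r/d-5}\le C\varepsilon_r$.

*Levels $j_0<j\le J$.* Apply Lemma B.3 to $4^jc_j$ with $L=N^2$. This uses $O(N\log N)$ programs and leaves a residual $\rho_j$ with
$$\|\rho_j\|_{\mathbb A}\le5,\qquad \|\rho_j\|_\infty\le CN^{-1}\sqrt{\log N}.$$
If $2^{jd}>N^A$, discard the residual. By (B.1) and (C.1), the total error from these levels is at most
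$$CN^{-1-A(2-r)/d}\sqrt{\log N}\le C\varepsilon_r .$$
If $2^{jd}\le N^A$, approximate $\rho_j/8$ by Proposition C.1. The error at that level is at most $C2^{-(2-r)j}N^{-1-2\gamma_d}\sqrt{\log N}$. These errors sum to at most $C\varepsilon_r$, since $2^j>N^{3/d}$.

*Levels $j>J$.* Omit them. The error is at most $CN^{-3(2-r)}\le C\varepsilon_r$.

All rescalings above are by powers of two and cost $O(\log N)$ instructions. In total we have $O(N\log^2N)$ programs of length $N(\log N)^C$. By Lemma A.1, they fit into every depth $K\ge N(\log N)^{C'}$. Take the largest power of two $N$ allowed by this inequality. Then $N\ge cK(\log K)^{-C'}$, and hence $\varepsilon_r\le CK^{-1-3(2-r)/d-\gamma_d}$. ∎

## Appendix D. Proof of Theorem 3.2

Choose $n=2^{j_0d}$ with $n\le N^2<2^dn$, and let $J=(d+1)j_0$. For $j\le J$, apply Lemma B.3 to $4^jc_j$ with
$$L_j=n\,4^{j_0-j}\quad(j\le j_0),\qquad L_j=n\,2^{j_0-j}\quad(j_0<j\le J).$$
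Write $t=|j-j_0|$. In both ranges the cost satisfies $E_j\le Cn2^{-t}(t+1)$, so $\sum_jE_j\le CN^2$. We therefore use $O(N)$ programs of length $O(N)$, without constants. By Lemma A.1, they fit into $\mathcal T_K$ with $N\asymp K$.

By (B.1), the $W^{r,\infty}$ error at level $j$ is at most
$$C2^{-(2-r)j}\sqrt{\frac{\log(1+2^{jd}/L_j)}{L_j}}\le C2^{-(2-r)j_0}n^{-1/2}\times\begin{cases}2^{-dt/2},&j\le j_0,\\ 2^{-t/2}\sqrt{t+1},&j>j_0.\end{cases}$$
In the first case we used $\log(1+z)\le z$. The omitted levels contribute at most $C2^{-(2-r)J}\le C2^{-(2-r)j_0}n^{-1}$. Summing over the levels gives
$$Cn^{-1/2-(2-r)/d}\le CK^{-1-2(2-r)/d}.\qquad∎$$

## Appendix E. Proof of Theorem 3.3

We count sign patterns layer by layer as in [1], and average over a shifted grid as in [13].

**A family of forward maps.** Take $\psi\in C_c^\infty((0,\frac12)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $Q_0=[\frac18,\frac38]^d$. For an integer $R$, put $n=R^d$ and $\delta=c_1n^{-1/2}R^{-2}$. For $\varepsilon\in\{\pm1\}^n$ define
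$$f_\varepsilon(u)=\delta\sum_{\nu\in\{0,\dots,R-1\}^d}\varepsilon_\nu\,\psi(Ru-\nu).$$
For uniform random signs, $\mathbb E|\hat f_\varepsilon(\omega)|\le\delta\sqrt n\,R^{-d}|\hat\psi(\omega/R)|$. The expected second Fourier moment is therefore at most $Cc_1$.

Let $\mathcal G_\varepsilon(u)=(y+\frac12e_1)\vartheta(u/L)+f_\varepsilon(u)e_1$, with $\vartheta$ as in Lemma B.1. The first term has second moment $O(L^{-2})$. For $L$ large and $c_1$ small, Markov's inequality shows that at least $2^{n-1}$ of these maps lie in $\mathcal B$. On $Q$ their potentials are
$$\Phi_\varepsilon=\tfrac\beta2\big(\tfrac12+f_\varepsilon\big)^2,\qquad \beta=(\Gamma^{-1})_{11}.$$

**Recovering the signs.** For $z\in Q_0$ put
$$\Delta_{\nu,z}F=F\Big(\frac{\nu+z}R\Big)-F\Big(\frac{\nu+z+e_1/2}R\Big).$$
Then $\varepsilon_\nu\Delta_{\nu,z}\Phi_\varepsilon\ge\beta\delta/4$. For Lipschitz $F$, a change of variables, together with integration along $e_1$ when $r=1$, gives
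$$\frac1{|Q_0|}\int_{Q_0}\frac1n\sum_\nu|\Delta_{\nu,z}F|\,dz\le CR^{-r}\|F\|_{W^{r,1}(Q)} .$$

Suppose every $\mathcal G_\varepsilon\in\mathcal B$ has an emulator with
$$\|\Phi_\varepsilon-\Phi^e\|_{W^{r,1}(Q)}\le c_2\beta\delta R^r,\tag{E.1}$$
where $c_2$ is small. Then for some $z\in Q_0$,
$$\varepsilon_\nu\Delta_{\nu,z}\Phi^e\ge\beta\delta/8\quad\text{for at least }7n/8\text{ indices }\nu.\tag{E.2}$$
A Hamming ball of radius $n/8$ has at most $2^{0.55n}$ points. So the vector $(\Delta_{\nu,z}\Phi^e)_\nu$ takes at least $2^{0.45n-1}$ sign patterns as $z$ and the network parameters vary. These form $W\le CK^{a-1}$ real variables.

**Arbitrary parameters.** By Warren's theorem [18], $p$ polynomials of degree at most $D$ in $W$ variables have at most $(CDp)^W$ patterns of positive and nonpositive values.

Fix the activation patterns of the earlier layers at the $2n$ input points. The $O(nK)$ preactivations of the next layer are then polynomials of degree $O(K)$ in the $W$ variables. Once all activation patterns are fixed, the same holds for the numbers $\Delta_{\nu,z}\Phi^e$. The total number of patterns is thus at most $(CnK^2)^{W(K+1)}$.

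Hence (E.1) forces $n\le CK^a\log(nK)$. This fails for a suitable $n=R^d\asymp K^a\log K$.

**Bounded parameters.** Now let the constants depend also on $\Lambda,y,\Gamma$. By induction over the layers, each $\Delta_{\nu,z}\Phi^e$ is $C^K$-Lipschitz in the $W$ variables, for the sup norm. By the margin in (E.2), we may round these variables to a grid of spacing $c\,\delta C^{-K}$ without changing the signs in (E.2).

The grid has at most $(C^K/\delta)^W$ points, after enlarging $C$. Hence (E.1) forces $n\le CW(K+\log n)$. This fails for a suitable $n=R^d\asymp K^a$.

In either case, (E.1) fails for some $\mathcal G_\varepsilon\in\mathcal B$ and every admissible emulator. Since $\delta R^r=c_1n^{-1/2-(2-r)/d}$, the theorem follows. ∎
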